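\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{What Stationarity Identifies after an Additive Fixed Effect Is Projected Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies short panels in which an additive fixed effect may depend on the shocks. The shocks are required to share one unknown distribution, and each must be independent of the information available in its period. Under uniform tail and nondegeneracy conditions, the observable content of this restriction is shown to be a finite list of conditional moment equalities. When the information does not reveal past residuals, the restriction is equivalent to a conditional mean restriction. Under boundedness and support conditions it therefore leaves mean-based bounds in CES production and interval censored models unchanged, and it excludes no parameter value in binary and ordered response models. When feedback reveals residuals after one period, the list has $T(T-1)/2$ entries: the conditional Arellano--Bond moments, and Abel--Goncharov polynomials of degrees $2$ to $T-1$ in the differenced residuals. Sharpness is proved by constructing a fixed effect that makes the shock distributions exactly equal.
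\end{abstract}

\section{Introduction}

In nonlinear panel data models with few periods, much of what can be learned without a parametric distribution for the shocks comes from stationarity. In the form introduced by Manski (1987), the shocks have the same distribution in every period conditional on the covariates \emph{and on the fixed effect}. This restricts how the fixed effect and the shocks covary.

Chesher, Rosen and Zhang (2026), henceforth CRZ, avoid restrictions of that kind by projecting fixed effects out of the model. They combine projection with mean restrictions on the shocks, and with independence, quantile and exchangeability restrictions that act on differences of shocks. Stationarity also has a version that fits their framework, obtained by deleting the fixed effect from the conditioning set. What does that version identify? It concerns the levels of the shocks, which projection discards. Yet it equates entire distributions, so it might be expected to deliver much more than a mean restriction.

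This paper takes up the question for models with an additive fixed effect, a class containing all four of the examples in CRZ. To fix ideas let $Y_t=X_t\beta+C+U_t$ for $t=1,\dots,T$, let $W_t=Y_t-X_t\beta$, and let $\sH_t$ denote the information of which $U_t$ is to be independent. A value of $\beta$ fits the data when there is a \emph{single} random variable $C$ such that
\[
W_1-C,\ \dots,\ W_T-C
\]
have the same distribution, each being independent of the corresponding $\sH_t$. In a nonlinear model the problem is the same, with $W$ any random vector chosen from the set of shocks compatible with the data. The findings are as follows.

\begin{enumerate}
\item Suppose that the differences of $W$ obey a uniform first moment bound and remain uniformly nondegenerate given $\sH_T$. Then such a $C$ exists if and only if $E[W_{t+1}-W_t|\sH_t]=0$ for all $t<T$ (Proposition \ref{P1}). Stationarity and independence together then identify exactly what a conditional mean restriction identifies.

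\item Suppose instead that $\sH_t$ reveals past residuals, as in a dynamic model with feedback. Under corresponding moment and nondegeneracy conditions, such a $C$ exists if and only if certain explicit polynomials in the differenced residuals have conditional mean zero (Proposition \ref{P2}). Those of degree one give the moments of Arellano and Bond (1991). With a one period lag the degrees run up to $T-1$, and the highest degree cannot be dropped.

\item Under boundedness and support conditions, the mean-based bounds of CRZ for their CES and censored models remain sharp when stationarity and period-by-period independence are added (Corollary \ref{C1}). In their binary and ordered models, with bounded covariates and response probabilities bounded away from zero, the same restrictions exclude nothing (Corollary \ref{C4}).
\end{enumerate}

Necessity of the moment equalities follows from a classical interpolation formula. The work lies in showing that nothing else is implied. A very diffuse $C$ makes the distributions of the $W_t-C$ close for any $W$, and the problem is to make them equal. The closest earlier result has two periods and no conditioning information: a mean zero variable is distributed as the difference of two identically distributed variables (Kwapie\'n 1984; Maccheroni, Marinacci, Wang and Wu 2025). Here one variable must equalize $T$ conditional distributions at once.

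Section \ref{S2} gives the general results. Sections \ref{S3} and \ref{S4} apply them to continuous and discrete outcomes, and Section \ref{S42} discusses related work. Section \ref{S5} computes identified sets in an example and Section \ref{S6} concludes. Proofs are in the Appendix.

\section{The General Results}\label{S2}

\subsection{Model and Notation}

Outcomes $Y$ and covariates $X$ are observed over $T\geq2$ periods, and $U=(U_1,\dots,U_T)$ is a vector of scalar shocks. As in CRZ, the $U$-level set $\mathcal U(y,x;\theta)\subseteq\RR^T$ contains the values of $U$ that are compatible with $(y,x)$ and the parameter $\theta$ for some value of the unit-specific unobservables. There may be several of these, provided that one enters additively. Let $\mathbf 1$ denote a vector of ones. The following is maintained throughout.

\medskip\noindent\textbf{Restriction A}: $\mathcal U(y,x;\theta)+c\mathbf 1=\mathcal U(y,x;\theta)$ for all $c\in\RR$ and all $(y,x,\theta)$. $\square$\medskip

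A \emph{selection} is a random vector $W$ with $W\in\mathcal U(Y,X;\theta)$ almost surely. A \emph{shift} of $W$ is a vector $U=W-C\mathbf 1$, where $C$ is any real random variable. Both may be defined on an enlarged probability space. Every shift of a selection is a selection. As in Proposition 1 of CRZ, $\theta$ belongs to the identified set under a restriction on the shocks when some selection satisfies that restriction.

Let $\sH_1\subseteq\dots\subseteq\sH_T$ be $\sigma$-fields generated by observed variables. The leading cases are $\sH_t=\sigma(X)$ for strict exogeneity, $\sH_t=\sigma(X_1,\dots,X_t)$ for weak exogeneity, and the latter augmented with lagged outcomes for dynamic models. Four restrictions are compared, each imposed for all $t$.

\medskip\noindent\textbf{Restriction CM} (conditional mean): $E[U_t|\sH_t]=0$. $\square$

\noindent\textbf{Restriction MI} (marginal independence): $U_t$ is independent of $\sH_t$. $\square$

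\noindent\textbf{Restriction TH} (time homogeneity): The distribution of $U_t$ given $\sH_t$ is almost surely that of $U_1$ given $\sH_1$. $\square$

\noindent\textbf{Restriction SI} (stationarity and independence): MI and TH both hold, so that $U_t$ given $\sH_t$ has a fixed distribution that does not vary with $t$. $\square$\medskip

Restriction TH is Assumption 2 or 3 of Chernozhukov, Fern\'andez-Val, Hahn and Newey (2013) with the fixed effect deleted from the conditioning set.\footnote{Under strict exogeneity the deletion weakens the assumption. With feedback the two versions are not nested. When $\sH_t$ contains lagged outcomes all four restrictions involve $C$ indirectly, as do the Arellano--Bond moments.} None of the four restrictions requires the shocks to be independent of one another.

For a selection $W$ define
\[
d_s\equiv W_s-W_{s-1},\qquad d\equiv(d_2,\dots,d_T),\qquad R_t\equiv\max_{s,s'\geq t}|W_s-W_{s'}|.
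\]
These are unchanged by shifts. Sharpness will require two regularity conditions.

\medskip\noindent\textbf{Restriction E($m$)} (envelope): There is a random variable $\bar R\geq1$ with $E[\bar R^m]<\infty$ such that $\PP[R_t>z|\sH_t]\leq\PP[\bar R>z]$ almost surely, for all $z$ and all $t<T$. $\square$\medskip

By Markov's inequality this holds if each $E[R_t^{m'}|\sH_t]$ is bounded by a constant for some $m'>m$.

\begin{definition}
An integrable random vector $D$ is \textbf{dispersed} given a $\sigma$-field $\sH$ if there is $\epsilon>0$ such that $E\bigl[\,|c\cdot D-a|\,\big|\,\sH\bigr]\geq\epsilon$ almost surely, for every unit vector $c$ and every $a\in\RR$.
\end{definition}

When $\sH$ is finite this says only that no conditional distribution of $D$ is concentrated on a hyperplane.

\subsection{Identification Analysis}

\subsubsection{Residuals That Are Not Revealed}

\begin{proposition}\label{P1}
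Let $W$ be a selection for which $d$ is integrable.
\begin{enumerate}
\item[(i)] If some shift of $W$ satisfies TH, then $E[d_{t+1}|\sH_t]=0$ for all $t<T$. If some shift satisfies MI, these conditional expectations are nonrandom.
\item[(ii)] Suppose that E(1) holds and that $d$ is dispersed given $\sH_T$. Then there are a smooth density $g$ and a shift $U$ of $W$ such that, for every $t$, the density of $U_t$ given $\sH_t$ is
\begin{equation}\label{density}
g(u)-E[W_t-W_T|\sH_t]\,g'(u).
\end{equation}
This shift satisfies SI if the conditional expectations in (i) are zero, and MI if they are nonrandom.
\end{enumerate}
\end{proposition}

According to \eqref{density}, the fixed effect can be chosen so that the whole conditional distribution of each shock depends on the period and on the conditioning information only through a conditional mean. No moments of $U$ itself are assumed in part (i).

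Dispersion cannot simply be omitted. Let the $\sH_t$ be trivial and let $W=(0,D,2D)$, where $D=\pm1$ with equal probabilities. The means agree. But a shift with identically distributed components would satisfy $E[e^{i\xi U_1}(e^{i\xi D}-1)^2]=0$ for all $\xi$, and dividing by $\xi^2$ and letting $\xi\to0$ would give $E[D^2]=0$. Feedback creates a systematic degeneracy that has a similar effect.

\subsubsection{Residuals That Are Revealed by Feedback}

Fix an integer $\ell\geq1$.

\medskip\noindent\textbf{Restriction F($\ell$)}: $d_s$ is $\sH_{s+\ell}$-measurable for $2\leq s\leq T-\ell$. $\square$\medskip

The case $\ell=1$ arises when residuals are functions of the data to date and $\sH_t$ contains all earlier observations. Larger values arise when outcomes enter $\sH_t$ with a longer lag, as is usual with moving average shocks.

The Abel--Goncharov polynomials (Goncharov 1930) are $A_0\equiv1$ and
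\begin{equation}\label{AG}
A_k(a_0,\dots,a_k)\equiv\int_{a_1}^{a_0}\int_{a_2}^{v_1}\cdots\int_{a_k}^{v_{k-1}}dv_k\cdots dv_1 .
\end{equation}
They are unchanged when a constant is added to all their arguments. For $t<T$ let $t_0\equiv t$ and $t_k\equiv t+1+(k-1)\ell$ for $k\geq1$. The largest $k$ with $t_k\leq T$ is $n_t\equiv\lceil(T-t)/\ell\rceil$. Define
\[
\Gamma_{tk}\equiv A_k(W_{t_0},\dots,W_{t_k}),\qquad 0\leq k\leq n_t.
\]
Each $\Gamma_{tk}$ is free of the fixed effect. When $\ell=1$ the first three nonconstant ones are\footnote{In general, for $\ell=1$, $(-1)^kk!\,\Gamma_{tk}$ is the sum of $d_{t+\pi_1}\cdots d_{t+\pi_k}$ over the parking functions $\pi$ of length $k$ (Stanley and Pitman 2002; Kung and Yan 2003). This fact is not used below.}
\begin{align*}
-\Gamma_{t1}&=d_{t+1},\\
2\Gamma_{t2}&=d_{t+1}^2+2d_{t+1}d_{t+2},\\
-6\Gamma_{t3}&=d_{t+1}^3+3d_{t+1}^2(d_{t+2}+d_{t+3})+3d_{t+1}d_{t+2}^2+6d_{t+1}d_{t+2}d_{t+3}.
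\end{align*}
Finally, for $2\leq s\leq T$ let $\sJ_s$ be generated by $\sH_{\min\{s+\ell-1,T\}}$ and $d_2,\dots,d_{s-1}$. This is the information available just before $d_s$ is revealed. Under F(1) it equals $\sH_s$.

\begin{proposition}\label{P2}
Let $W$ be a selection satisfying F($\ell$).
\begin{enumerate}
\item[(i)] Let $t<T$ and $1\leq k\leq n_t$, and suppose that $E[R_t^k]<\infty$. If some shift of $W$ satisfies TH, then
\begin{equation}\label{moments}
E[\Gamma_{tk}|\sH_t]=0.
\end{equation}
If some shift satisfies MI, this conditional expectation is nonrandom.
\item[(ii)] Suppose that E($n_1$) holds and that each $d_s$ is dispersed given $\sJ_s$. If \eqref{moments} holds for all $t<T$ and $1\leq k\leq n_t$, then some shift of $W$ satisfies SI. If all these conditional expectations are nonrandom, then some shift satisfies MI.
\item[(iii)] For $\ell=1$ and every $T$ there is an example, meeting the regularity conditions of (ii), in which \eqref{moments} fails for $(t,k)=(1,T-1)$ and for no other pair.
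\end{enumerate}
\end{proposition}

To see where the new conditions come from, take $\ell=1$ and square integrable shocks satisfying SI. Then
\[
2\Gamma_{12}=U_1^2-U_2^2-2(U_1-U_2)U_3 .
\]
The two squares have the same conditional mean. The last term has conditional mean zero because the data reveal $U_1-U_2$ before period 3, even though they reveal neither shock. Each further period allows the argument to be carried one degree higher.

\subsubsection{The Common Distribution}

The construction leaves considerable freedom in the shape of the distribution of the shocks. Let $m=1$ in the setting of Proposition \ref{P1} and $m=n_1$ in that of Proposition \ref{P2}.

\begin{proposition}\label{P3}
Let $f$ be any density and let $\epsilon>0$. In Propositions \ref{P1}(ii) and \ref{P2}(ii), the density $g$ of $U_T$ can be chosen within $L^1$ distance $\epsilon$ of a rescaled copy of $f$. It is symmetric about zero if $f$ is. It has a finite moment of order $q\geq1$ if $f$ does and E($m+q$) holds.
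\end{proposition}

So the conclusions survive a requirement that the shocks be symmetric and nearly normal, or nearly logistic, with unknown scale. Exact normality can fail. If $U_2-U_1=\pm1$ and the two shocks have the same distribution, then their characteristic function vanishes at $\pi$.\footnote{This parity obstruction also arises in Liu, Sah and Sawhney (2022).}

\section{Models with Continuous Outcomes}\label{S3}

\subsection{CES Production Functions and Censored Panels}

The CES model of CRZ is
\[
Y_t=\beta\log\bigl(\gamma L_t^S+(1-\gamma)K_t^S\bigr)^{1/S}+C+U_t,
\]
with $X_t=(L_t,K_t)$ and firm-specific unobservables $S\in[-\infty,1]$ and $C\in\RR$. Their censored model is $Y_t^*=X_t^*\theta+C+U_t$, where $Y_t^*$ and $X_t^*$ are known only to lie in observed intervals. Let $\Delta Y$ be the vector of first differences of outcomes, using lower endpoints in the censored model.

\medskip\noindent\textbf{Restriction B}: In the CES model, log inputs are bounded. In the censored model, the covariate intervals lie in a bounded set and the outcome intervals have bounded length. In both, $E[\|\Delta Y\|^2|X]$ is bounded. There is also a radius $r_0$ such that, for each ball $\mathcal B$ of that radius, $\PP[\Delta Y\in\mathcal B|X]$ is bounded away from zero. $\square$\medskip

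Given the boundedness requirements, the conditions on $\Delta Y$ hold if the data are generated with square integrable shocks that have full support on $\RR^T$ and are independent of $X$.

\begin{corollary}\label{C1}
In either model let Restriction B hold and let $\sH_T=\sigma(X)$.
\begin{enumerate}
\item[(i)] The identified sets for $\theta$ under SI, TH and CM coincide.
\item[(ii)] Let each $Z_t$ be a bounded $\sH_t$-measurable vector that is a subvector of $Z_T$. The identified set under $E[Z_tU_t]=0$ for all $t$ equals the identified set under the restriction that, for some distribution $G$, all $t$ and all bounded measurable $\varphi$,
\[
E[Z_t\varphi(U_t)]=E[Z_t]\int\varphi\,dG.
\]
\end{enumerate}
\end{corollary}

Part (i) shows that the support function inequalities which CRZ derive for the CES model from $E[U_t|X]=0$ also characterize the identified set under SI. Part (ii) covers their Restrictions MS and MW. Making the instruments uncorrelated with \emph{every} bounded function of identically distributed shocks does not shrink the identified sets that their numerical illustration approximates.

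\subsection{Dynamic Linear Panels with Feedback}

Consider
\begin{equation}\label{dyn}
Y_t=\gamma Y_{t-1}+X_t\beta+C+U_t,\qquad \sH_t=\sigma(Y_0,\dots,Y_{t-1},X_1,\dots,X_t),
\end{equation}
with $Y_0$ observed. Every selection is a shift of $W_t=Y_t-\gamma Y_{t-1}-X_t\beta$, and F(1) holds.

\begin{corollary}\label{C2}
In model \eqref{dyn} suppose that the observed variables are integrable and that each $Y_s$ is dispersed given $\sH_s$. Suppose also that, for $s\geq t$, the forecast errors $(Y_s,X_s)-E[(Y_s,X_s)|\sH_t]$ have absolute moments of order $T$, conditional on $\sH_t$, that are bounded by a constant. Then the identified sets under SI and under TH both equal the set of $(\gamma,\beta)$ satisfying the $T(T-1)/2$ conditions \eqref{moments} with $\ell=1$.
\end{corollary}

The conditions of degree one are the sequential moment restrictions of Arellano and Bond (1991) and Chamberlain (1992). In an autoregression they are uninformative when $Y$ is a martingale. One further degree is enough to repair this.

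\begin{corollary}\label{C3}
Consider \eqref{dyn} without covariates, with square integrable outcomes and $\PP[Y_1\neq Y_0]>0$. If $T\geq3$, the identified set under TH has at most two points. If $T\geq4$ and it has two points, their reciprocals sum to $2$, one point lies in $(1/2,1)$, and the other exceeds $1$. So for $T\geq4$ at most one value $\gamma\leq1$ fits the data.
\end{corollary}

Section \ref{S5} shows that a second point can persist for every $T$, and that in other cases the cubic condition removes it.

\section{Models with Discrete Outcomes}\label{S4}

\subsection{Binary and Ordered Response}

Let $J\geq1$ and $-\infty=\alpha_0<\alpha_1<\dots<\alpha_J<\alpha_{J+1}=\infty$, and let
\begin{equation}\label{ord}
Y_t=j\iff\alpha_j\leq Y_t^*<\alpha_{j+1},\qquad Y_t^*=X_t\beta+\Lambda_t\gamma+C+U_t.
\end{equation}
Here $\Lambda_t$ is either a vector of indicators for $Y_{t-1}$ or the lagged latent index $Y_{t-1}^*$. The initial condition may be unobserved; if observed, it is included in $X$. This covers both discrete outcome models in CRZ.

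\begin{corollary}\label{C4}
In model \eqref{ord} let $\sH_t=\sigma(X,Y_1,\dots,Y_{t-1})$. Suppose that $X$ is bounded and that all the probabilities $\PP[Y_t=j|\sH_t]$ are bounded away from zero. Then every $(\alpha,\beta,\gamma)$ is in the identified set under SI. This remains so if $U$ is required to have an almost everywhere positive density on $\RR^T$ given $X$.
\end{corollary}

The conclusion holds a fortiori for smaller information sets. In the static binary model, stationarity given $(X,C)$ identifies the sign of $(x_t-x_s)\beta$ whenever the two periods' response probabilities differ (Manski 1987). Under the conditions of the corollary all of that information is due to conditioning on $C$.

\subsection{Related Literature on Restrictions on Panel Shocks}\label{S42}

Corollary \ref{C4} carries over to SI the observation of Manski (1988) that mean restrictions are uninformative in binary response. Informative bounds that allow dependence between effects and shocks use other restrictions. Aristodemou (2021) and CRZ use independence of the whole vector $U$ from $X$, and CRZ also restrict differences of shocks. Botosaru, Loh and Muris (2026) compute bounds with a parametric error distribution.

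For linear models, Rosen (2012) shows that a quantile restriction that does not condition on the effect has no identifying power by itself. Proposition \ref{P1} shows that restricting all quantiles at once delivers the mean restriction and, under its regularity conditions, nothing more. Khan and Tamer (2026a, 2026b) obtain quantile-based identification from stationarity and quantile restrictions that do condition on the effect.

In dynamic models, Ahn and Schmidt (1995) enumerate the moment conditions implied by covariance restrictions, and G{\o}rgens, Han and Xue (2019) study identification by linear and quadratic moments. The unconditional form of \eqref{moments} with $k=2$ and $\ell=1$ is the familiar autocorrelation of $-1/2$ in differenced white noise. Corollary \ref{C3} uses only degrees one and two and is in the spirit of that work. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are robust to feedback when outcomes have a parametric distribution given the effect. The conditions of higher degree in Proposition \ref{P2}, and the completeness of the list, appear to be new.

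The representation of a bounded mean zero variable as a difference of identically distributed bounded variables goes back to Kwapie\'n (1984), with a full proof in Ber, Borst and Sukochev (2021). Lemma 1 of Maccheroni, Marinacci, Wang and Wu (2025) proves it also for variables with all moments. Those results preserve boundedness, which the construction here does not. The use of a geometric series of convolutions to obtain nonnegative densities follows Ruzsa and Sz\'ekely (1983), whose theorem was applied to stochastic dominance by Pomatto, Strack and Tamuz (2020).

\section{An Illustration of Identified Sets}\label{S5}

Take \eqref{dyn} without covariates. Let $Y_0=0$, and let the increments $e_t=Y_t-Y_{t-1}$ be independent with mean zero and variance $(4/3)^t$. For any $\gamma$ the effect $C=(1-\gamma)Y_T$ gives
\[
U_t=\gamma e_t+(\gamma-1)(e_{t+1}+\dots+e_T),
\]
which has mean zero and is independent of $\sH_t$. So MI and CM exclude nothing, even when imposed together.

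Since $d_{t+1}=e_{t+1}-\gamma e_t$, each condition of degree two reduces to $3\gamma^2-8\gamma+4=0$, whose roots are $2/3$ and $2$. If the increments are normal, then at either root the shocks displayed above are normal with equal variances. Both roots then satisfy SI for every $T$.

Now let the increments be bounded, with $E[e_1^3]=9$ and $E[e_2^3]=8$. When $T=4$ there is one cubic condition,
\[
6E[\Gamma_{13}]=\gamma^3E[e_1^3]-(3\gamma^2-3\gamma+1)E[e_2^3]=0.
\]
It holds at $\gamma=2/3$ and fails at $\gamma=2$. Corollary \ref{C2} gives the following sharp identified sets under SI.

\begin{center}
\begin{tabular}{lccc}
\hline
Increments & $T=2$ & $T=3$ & $T=4$\\ \hline
Normal & $\RR$ & $\{2/3,\,2\}$ & $\{2/3,\,2\}$\\
Bounded and skewed & $\RR$ & $\{2/3,\,2\}$ & $\{2/3\}$\\ \hline
\end{tabular}
\end{center}

\section{Discussion and Concluding Remarks}\label{S6}

Under the regularity conditions given here, the content of stationarity and period-by-period independence after projection is a finite list of conditional moment equalities. The list is determined by how soon the conditioning information reveals past residuals. When it does not reveal them, tighter bounds than the mean-based ones must come from other restrictions, such as restrictions on the joint distribution of the shocks, on their scale, or on their covariation with the effect.

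The results have three limits. First, the constructed shocks may be very diffuse and largely offset by the fixed effect, so an a priori bound on their variance can add information. Second, sharpness is proved under uniform tail and dispersion conditions, although necessity needs only moments of differences. Third, sharpness is not established for every intermediate information structure. An example is the CES model with lagged outcomes in $\sH_t$, in which past residuals are revealed only up to the unknown $S$.

\appendix
\section{Proofs}

Write $\hat f(\xi)=\int e^{i\xi z}f(z)\,dz$. Conditional expectations are computed from fixed regular conditional distributions of the Euclidean vector $(Y,X,W)$. They can therefore be interchanged with absolutely convergent integrals over a real argument.

\begin{lemma}\label{L1}
If $D$ is dispersed given $\sH$, there is a bounded random vector $h$, measurable with respect to $\sH$ and $D$, such that $E[h|\sH]=0$ and $E[hD'|\sH]=-I$.
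\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L1}}. Let $\tilde D=D-E[D|\sH]$ and $\Psi(z)=\sqrt{1+z^2}$. By continuity, the dispersion inequality holds almost surely for all $(c,a)$ simultaneously. So $E[|c\cdot\tilde D|\,|\sH]\geq\epsilon\|c\|$ for all $c$. For each coordinate $j$ the function
\[
c\mapsto E[\Psi(c\cdot\tilde D)|\sH]+\epsilon c_j/2
\]
is therefore coercive and strictly convex. Its unique minimizer $c^j$ is $\sH$-measurable. With $\psi_j=\Psi'(c^j\cdot\tilde D)\in[-1,1]$, the first order condition says that $E[\psi_j\tilde D|\sH]$ is $-\epsilon/2$ times the $j$th unit vector. Take $h_j=(2/\epsilon)(\psi_j-E[\psi_j|\sH])$. \qed

\medskip
The next lemma constructs the variable that will serve as $U_T$.

\begin{lemma}\label{L2}
For $t<T$ let $\kappa_t$ be a jointly measurable random function on $\RR$ and let $\Gamma_t=\int\kappa_t(v)\,dv$. Suppose the following.
\begin{enumerate}
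\item[(a)] There is an even integrable function $\bar\kappa$ with $E[|\kappa_t(v)|\,|\sH_t]\leq\bar\kappa(v)$ for all $t$ and $v$.
\item[(b)] There are bounded random variables $h_1,\dots,h_{T-1}$ with $E[h_j|\sH_T]=0$, and a strict total order $\prec$ on $\{1,\dots,T-1\}$, such that for every bounded $\sH_j$-measurable $\psi$,
\[
E[\psi h_j\Gamma_t|\sH_t]=\psi\ \text{ if }t=j,\qquad E[\psi h_j\Gamma_t|\sH_t]=0\ \text{ if }t\prec j.
\]
\end{enumerate}
Then there is a random variable $\zeta$, independent of $\sH_T$ and with a density $g$ whose Fourier transform has compact support, such that
\begin{equation}\label{balance}
E[e^{i\xi\zeta}\hat\kappa_t(\xi)|\sH_t]=\hat g(\xi)\,E[\Gamma_t|\sH_t]\qquad\text{for all }\xi\text{ and }t<T.
\end{equation}
The density of $\zeta$ given $(Y,X,W)$ lies between $2g/3$ and $4g/3$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L2}}.

\emph{Step 1: an invertible operator.} On $\prod_{j<T}L^\infty(\sH_j)$ with the maximum norm, define
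\[
(B\psi)_t=\sum_jE[\psi_jh_j\Gamma_t|\sH_t].
\]
By (a), $B$ is bounded. By (b), $B-I$ is strictly triangular. So $B^{-1}=\sum_{l=0}^{T-2}(I-B)^l$ is bounded. Let $K\geq1$ bound both $\|B^{-1}\|$ and $\sum_j|h_j|$, and put $\delta=1/(4K^2)$.

\emph{Step 2: the density $g$.} Let $\rho$ be an even Schwartz function with $\hat\rho=1$ on $[-1,1]$, and let $f_1$ be a density with $\hat f_1=0$ outside $(-1,1)$. Write $\rho_\sigma(z)=\rho(z/\sigma)/\sigma$ and $f_\sigma(z)=f_1(z/\sigma)/\sigma$. Define
\[
\omega_t=\rho_\sigma*\kappa_t-\Gamma_t\rho_\sigma,\qquad
r(z)=\int|\rho_\sigma(z-v)-\rho_\sigma(z)|\,\bar\kappa(v)\,dv .
\]
By (a), $E[|\omega_t(z)|\,|\sH_t]\leq r(z)$. By dominated convergence,
\[
\|r\|_1=\int\|\rho(\cdot-v/\sigma)-\rho\|_1\,\bar\kappa(v)\,dv\to0\qquad\text{as }\sigma\to\infty.
\]
Take $\sigma$ so large that $\lambda\equiv\|r\|_1/\delta<1$, and set
\begin{equation}\label{gdef}
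g=(1-\lambda)\sum_{n\geq0}(r/\delta)^{*n}*f_\sigma .
\end{equation}
Then $g$ is a density, $\hat g(\xi)=0$ for $|\xi|\geq1/\sigma$, and
\begin{equation}\label{super}
r*g=\delta\bigl(g-(1-\lambda)f_\sigma\bigr)\leq\delta g.
\end{equation}

\emph{Step 3: a contraction.} Consider vectors $\psi=(\psi_j)_{j<T}$ of real random functions of $z$, with $\psi_j$ measurable for the product of the Borel field and $\sH_j$. Let $\|\psi\|$ be the least $c$ such that $|\psi_j(z)|\leq cg(z)$ for all $j$, almost everywhere for the product of Lebesgue measure and $\PP$. Let $\mathbb B$ consist of those $\psi$ with $\|\psi\|<\infty$ such that $\hat\psi_j(\xi)=0$ almost surely for $\xi=0$ and for each $|\xi|\geq1/\sigma$. Since $|\hat\psi_j(\xi)|\leq\|\psi\|$, this is a Banach space.

For $\psi\in\mathbb B$ define
\[
p_\psi=g+\sum_jh_j\psi_j,\qquad \Phi\psi=-B^{-1}\bigl(E[\omega_t*p_\psi|\sH_t]\bigr)_{t<T},
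\]
where $B^{-1}$ is applied separately at each $z$. The transform of $\omega_t*p_\psi$ is
\[
\hat\rho(\sigma\xi)\bigl(\hat\kappa_t(\xi)-\Gamma_t\bigr)\hat p_\psi(\xi),
\]
which vanishes at $\xi=0$ and for $|\xi|\geq1/\sigma$. Conditional expectations and $B^{-1}$ commute with the transform, so $\Phi\psi$ has the same property. By \eqref{super}, $E[\,|\omega_t|*g\,|\sH_t]\leq\delta g$. Hence
\[
\|\Phi0\|\leq K\delta=\frac1{4K},\qquad\|\Phi\psi-\Phi\psi'\|\leq K^2\delta\|\psi-\psi'\|=\frac14\|\psi-\psi'\|.
\]
So $\Phi$ maps $\mathbb B$ into itself and has a fixed point $\psi$ with $\|\psi\|\leq1/(3K)$.

\emph{Step 4: the variable $\zeta$.} At the fixed point, $p\equiv p_\psi$ satisfies $|p-g|\leq g/3$. It integrates to one because $\hat\psi_j(0)=0$. Draw $\zeta$ with density $p$ given $(Y,X,W)$. Each $\psi_j(z)$ is $\sH_T$-measurable and $E[h_j|\sH_T]=0$, so $E[p|\sH_T]=g$. Thus $\zeta$ has density $g$ and is independent of $\sH_T$.

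Finally, take transforms in $(B\psi)_t=-E[\omega_t*p|\sH_t]$. Since $\hat\rho(\sigma\xi)\hat p(\xi)=\hat p(\xi)$,
\[
E[\Gamma_t(\hat p-\hat g)|\sH_t]=-E[(\hat\kappa_t-\Gamma_t)\hat p|\sH_t].
\]
This is $E[\hat p\,\hat\kappa_t|\sH_t]=\hat g\,E[\Gamma_t|\sH_t]$, which is \eqref{balance}. \qed

\medskip\noindent\textbf{Proof of Propositions \ref{P1} and \ref{P2}}. The two are proved together. For Proposition \ref{P1} put $t_0=t$, $t_1=t+1$ and $n_t=1$, so that $\Gamma_{t1}=-d_{t+1}$. Write $\mu_{tk}=E[\Gamma_{tk}|\sH_t]$ and $m=n_1$.

\emph{Step 1: an expansion.} Applying the fundamental theorem of calculus $n$ times to a smooth function $\varphi$ gives the Abel--Goncharov formula
\[
\varphi(a_0)=\sum_{k=0}^{n-1}A_k(a_0,\dots,a_k)\varphi^{(k)}(a_{k+1})
+\int_{a_1}^{a_0}\cdots\int_{a_n}^{v_{n-1}}\varphi^{(n)}(v_n)\,dv_n\cdots dv_1 .
\]
Let $U$ be any shift of $W$, and let $1\leq n\leq n_t$ with $E[R_t^n]<\infty$. Take $\varphi(u)=e^{i\xi u}$ and $a_k=U_{t_k}$. The remainder is $(i\xi)^n\Pi_{tn}(\xi)$, where $\Pi_{tn}(\xi)$ is the iterated integral of $e^{i\xi v_n}$. It satisfies $|\Pi_{tn}(\xi)|\leq R_t^n$, and $\Pi_{tn}(\xi)\to\Gamma_{tn}$ as $\xi\to0$.

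For $k<n$ the variable $\Gamma_{tk}$ is $\sH_{t_{k+1}}$-measurable. This is trivial for $k=0$, and for $k\geq1$ it follows from F($\ell$) because $t_{k+1}=t_k+\ell$. So, writing $\phi_t(\xi)=E[e^{i\xi U_t}|\sH_t]$,
\begin{equation}\label{rec}
\phi_t(\xi)=\sum_{k=0}^{n-1}(i\xi)^kE[\Gamma_{tk}\,\phi_{t_{k+1}}(\xi)|\sH_t]+(i\xi)^nE[\Pi_{tn}(\xi)|\sH_t].
\end{equation}

\emph{Step 2: necessity.} Under TH every $\phi_s$ equals $\phi_1$, which is $\sH_1$-measurable. Suppose that $\mu_{tk}=0$ for $1\leq k<n$. Then \eqref{rec} gives $E[\Pi_{tn}(\xi)|\sH_t]=0$ for $\xi\neq0$. Letting $\xi\to0$, with convergence in $L^1$, gives $\mu_{tn}=0$.

Under MI every $\phi_s$ is nonrandom. If $\mu_{tk}$ is nonrandom for $k<n$, then \eqref{rec} shows that $E[\Pi_{tn}(\xi)|\sH_t]$ is nonrandom for $\xi\neq0$, and so is its limit $\mu_{tn}$. Induction on $n$ proves part (i) of both propositions.

\emph{Step 3: condition (a) of Lemma \ref{L2}.} Fix $t<T$, and let $n=n_t$, $a_k=W_{t_k}-W_T$ and $v_0=a_0$. Define
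\[
\kappa_t(v)=\int_{a_1}^{a_0}\cdots\int_{a_{n-1}}^{v_{n-2}}\bigl(1[v\leq v_{n-1}]-1[v\leq a_n]\bigr)\,dv_{n-1}\cdots dv_1,
\]
with no integrals when $n=1$. Then $\Gamma_t\equiv\int\kappa_t=\Gamma_{tn_t}$, and for every shift $U$,
\begin{equation}\label{kernel}
\Pi_{tn_t}(\xi)=e^{i\xi U_T}\hat\kappa_t(\xi).
\end{equation}
The $a_k$ lie in an interval of length $R_t$ that contains zero. So $|\kappa_t(v)|\leq R_t^{n-1}1[|v|\leq R_t]$, and this bound is nondecreasing in $R_t$. By E($m$), condition (a) holds with
\[
\bar\kappa(v)=E\bigl[\bar R^{m-1}1[|v|\leq\bar R]\bigr],\qquad\int\bar\kappa=2E[\bar R^m]<\infty .
\]

\emph{Step 4: condition (b) of Lemma \ref{L2}.} For Proposition \ref{P1}, apply Lemma \ref{L1} to $d$ and $\sH_T$. This gives $E[h_j|\sH_T]=0$ and $E[h_j\Gamma_t|\sH_T]=1[j=t]$, so (b) holds with any order.

For Proposition \ref{P2}, apply Lemma \ref{L1} to each $d_s$ and $\sJ_s$. This gives a bounded $\eta_s$ with
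\[
E[\eta_s|\sJ_s]=0,\qquad E[\eta_sd_s|\sJ_s]=-1 .
\]
The $\sJ_s$ increase with $s$, and $\eta_s$ and $d_s$ are $\sJ_{s'}$-measurable for $s'>s$. Define
\[
h_t=\eta_{t_1}\cdots\eta_{t_{n_t}},\qquad\tau(t)=t_{n_t}.
\]
Since $\tau(t)>T-\ell$, the field $\sJ_{\tau(t)}$ contains $\sH_T$. Conditioning on it shows that $E[h_t|\sH_T]=0$.

Splitting the innermost integral in \eqref{AG} at $W_{t_k-1}$ gives, for $k\geq1$,
\[
\Gamma_{tk}=A_k(W_{t_0},\dots,W_{t_{k-1}},W_{t_k-1})-d_{t_k}\Gamma_{t,k-1}.
\]
The first term and $\Gamma_{t,k-1}$ depend only on the $d_s$ with $s<t_k$, so they are $\sJ_{t_k}$-measurable. Hence $E[\eta_{t_k}\Gamma_{tk}|\sJ_{t_k}]=\Gamma_{t,k-1}$. Applying this for $k=n_t,\dots,1$ yields
\begin{equation}\label{peel}
E[h_t\Gamma_t|\sJ_{t+1}]=1.
\end{equation}

Write $t\prec j$ if $\tau(t)<\tau(j)$, or if $\tau(t)=\tau(j)$ and $t>j$. Let $\psi$ be bounded and $\sH_j$-measurable. There are three cases.
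\begin{itemize}
\item If $t=j$, then $E[\psi h_t\Gamma_t|\sH_t]=\psi$ by \eqref{peel}, because $\sH_t\subseteq\sJ_{t+1}$.
\item If $\tau(t)<\tau(j)$, every factor of $\psi h_j\Gamma_t$ except $\eta_{\tau(j)}$ is $\sJ_{\tau(j)}$-measurable. So $E[\psi h_j\Gamma_t|\sJ_{\tau(j)}]=0$, and $\sH_t\subseteq\sJ_{\tau(j)}$.
\item If $\tau(t)=\tau(j)$ and $t>j$, then $t-j$ is a multiple of $\ell$ and $h_j=\eta_{j+1}\eta_{j+1+\ell}\cdots\eta_{t+1-\ell}\,h_t$. By \eqref{peel},
\[
E[\psi h_j\Gamma_t|\sJ_{t+1}]=\psi\,\eta_{j+1}\cdots\eta_{t+1-\ell}.
\]
By F($\ell$), $\sJ_{t+1-\ell}=\sH_t$. The last factor therefore has mean zero given $\sH_t$, and the others are $\sH_t$-measurable.
\end{itemize}
This proves (b).

\emph{Step 5: sufficiency.} Take $\zeta$ from Lemma \ref{L2} and put $C=W_T-\zeta$, so that $U_T=\zeta$ and $\phi_T=\hat g$. By \eqref{balance} and \eqref{kernel}, equation \eqref{rec} with $n=n_t$ becomes
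\begin{equation}\label{rec2}
\phi_t(\xi)=\sum_{k=0}^{n_t-1}(i\xi)^kE[\Gamma_{tk}\,\phi_{t_{k+1}}(\xi)|\sH_t]+(i\xi)^{n_t}\mu_{tn_t}\,\hat g(\xi).
\end{equation}
If all $\mu_{tk}$ with $k\geq1$ vanish, backward induction on $t$ gives $\phi_t=\hat g$ for every $t$, which is SI. If they are all nonrandom, backward induction shows that every $\phi_t$ is nonrandom, which is MI.

In the setting of Proposition \ref{P1}, \eqref{rec2} reads $\phi_t=E[\phi_{t+1}|\sH_t]-i\xi\hat g\,E[d_{t+1}|\sH_t]$. Its solution is
\[
\phi_t=\hat g\bigl(1+i\xi E[W_t-W_T|\sH_t]\bigr).
\]
Since $g=\rho_\sigma*g$, the density $g$ is smooth and $g'$ is integrable. Fourier uniqueness gives \eqref{density}.

\emph{Step 6: Proposition \ref{P2}(iii).} Let the $W_t$ be independent and uniform on $\{-1,1\}$, and let $\sH_t=\sigma(W_1,\dots,W_{t-1})$. Then $W$ satisfies SI, so every $\mu_{tk}$ is zero. In Step 4 one can take $\eta_s=-W_s$. Now reweight the distribution by $1+h_1/2$. Since $E[h_1|\sH_T]=0$, the new value of $\mu_{tk}$ is $E[h_1\Gamma_{tk}|\sH_t]/2$. This is zero if $t+k<T$, because $\Gamma_{tk}$ is then $\sH_T$-measurable. If $t+k=T$, then by (b) it is $1/2$ for $t=1$ and zero for $t>1$. Under the new distribution $W$ is bounded and each $W_s$ takes both values with conditional probability at least $1/4$, so the regularity conditions hold. \qed

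\medskip\noindent\textbf{Proof of Proposition \ref{P3}}. Convolve $f$ with a sufficiently concentrated even Schwartz density whose transform has compact support. The result is within $\epsilon/2$ of $f$ in $L^1$, and after rescaling it can serve as $f_1$ in Lemma \ref{L2}. By \eqref{gdef}, $\|g-f_\sigma\|_1\leq2\lambda$, which is below $\epsilon/2$ for large $\sigma$. The function $r$ is even, so $g$ is even if $f$ is.

Under E($m+q$) the function $\bar\kappa$ has a finite $q$th moment, and hence so does $r\leq|\rho_\sigma|*\bar\kappa+\|\bar\kappa\|_1|\rho_\sigma|$. By \eqref{gdef}, $g$ is the density of a draw from $f_\sigma$ plus a geometric number of independent draws from $r/\|r\|_1$. So $g$ has a finite $q$th moment if $f$ does. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{C1}}. Fix $\theta$. The CES aggregate lies between the two inputs for every $S$. So in both models there is a constant $b$ such that every selection satisfies $\|d-\Delta Y\|\leq b$, and E(1) follows.

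Consider the $2(T-1)$ balls of radius $r_0$ centered at $\pm\sqrt T(b+r_0+1)$ times a coordinate vector. Each contains $\Delta Y$ with probability at least some $\epsilon>0$ given $X$. A unit vector $c$ has a coordinate of absolute value at least $1/\sqrt T$. So $c\cdot d\geq1$ when $\Delta Y$ is in one of these balls, and $c\cdot d\leq-1$ when it is in the opposite ball. Hence $E[|c\cdot d-a|\,|X]\geq\epsilon$ for every $a$, and Proposition \ref{P1}(ii) applies to every selection.

For (i), SI implies TH. If a selection $U$ satisfies TH, then Proposition \ref{P1}(i) and iterated expectations give $E[U_t-U_T|\sH_t]=0$, so $U-U_T\mathbf 1$ satisfies CM. If a selection satisfies CM, then $E[d_{t+1}|\sH_t]=0$, so one of its shifts satisfies SI.

For (ii), suppose that $E[Z_tW_t]=0$ for all $t$. Then $E[Z_t(W_t-W_T)]=0$, and the shift in \eqref{density} satisfies $E[Z_t\varphi(U_t)]=E[Z_t]\int\varphi g$. Conversely, the stated restriction gives $E[Z_t(e^{i\xi U_t}-e^{i\xi U_T})]=0$. Dividing by $i\xi$ and letting $\xi\to0$ gives $E[Z_t(U_t-U_T)]=0$. So $U-U_T\mathbf 1$ satisfies the moment restrictions. \qed

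\medskip\noindent\textbf{Proof of Corollary \ref{C2}}. Since $d_s-Y_s$ is $\sH_s$-measurable, $d_s$ is dispersed given $\sJ_s=\sH_s$ at every parameter value. The conditions of degree one are necessary by Proposition \ref{P1}(i). Where they hold, $E[W_s|\sH_t]$ is the same for all $s\geq t$. Then
\[
R_t\leq2\max_{s\geq t}\bigl|W_s-E[W_s|\sH_t]\bigr|,
\]
so $E[R_t^T|\sH_t]$ is bounded and E($T-1$) holds. Parts (i) and (ii) of Proposition \ref{P2} give the result. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{C3}}. Let $e_t=Y_t-Y_{t-1}$ and $v_t=E[e_t^2]$, so that $v_1>0$. Suppose that two values of $\gamma$ fit. Both satisfy $E[e_{t+1}-\gamma e_t|\sH_t]=0$, so $E[e_t|\sH_t]=E[e_{t+1}|\sH_t]=0$ for all $t<T$. For $T\geq3$ this gives $E[e_1e_2]=E[e_1e_3]=0$, and $E[\Gamma_{12}]=0$ becomes
\[
v_1\gamma^2-2v_2\gamma+v_2+2E[e_2e_3]=0.
\]
This equation has at most two roots. For $T\geq4$ also $E[e_2e_3]=0$. Two distinct roots then have product $v_2/v_1>0$ and sum $2v_2/v_1$. So both are positive, and their reciprocals are distinct and sum to $2$. \qed

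\medskip\noindent\textbf{Proof of Corollary \ref{C4}}. Fix the parameters, and set any unobserved initial value equal to a bounded admissible function of $X$. Let $\nu_1,\dots,\nu_T$ be independent, uniform on $(0,1)$, and independent of $(Y,X)$. Define
\[
Y_t^*=\begin{cases}
\alpha_1+b_t\log\nu_t&\text{if }Y_t=0,\\
\alpha_j+(\alpha_{j+1}-\alpha_j)\nu_t&\text{if }Y_t=j,\ 0<j<J,\\
\alpha_J-a_t\log\nu_t&\text{if }Y_t=J,
\end{cases}
\]
where $a_t,b_t\geq1$ are bounded and $\sH_t$-measurable. Then $W_t=Y_t^*-X_t\beta-\Lambda_t\gamma$ is a selection, and
\[
E[W_t|\sH_t]=a_t\PP[Y_t=J|\sH_t]-b_t\PP[Y_t=0|\sH_t]+m_t .
\]
Here $m_t$ depends only on the $a_s$ and $b_s$ with $s<t$, and $|m_t|\leq M_t$ for some constant $M_t$. Choose recursively
\[
a_t=\frac{M_t+1-m_t}{\PP[Y_t=J|\sH_t]},\qquad b_t=\frac{M_t+1}{\PP[Y_t=0|\sH_t]} .
\]
These are bounded and at least one, and they make $W$ satisfy CM.

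Each $|W_t|$ is at most a constant times $1+\sum_s|\log\nu_s|$, so E(1) holds. Given $(Y,X)$, the $Y_t^*$ are independent with uniformly bounded densities, and $d$ is an affine function of $Y^*$ whose linear part is fixed and has full row rank. So $c\cdot d$ has a conditional density bounded by a constant, uniformly over unit vectors $c$. Hence $d$ is dispersed given $(Y,X)$, and therefore given $\sH_T$. Proposition \ref{P1}(ii) supplies a shift $U$ satisfying SI.

It remains to check the density of $U$. Given $X$, every outcome sequence has positive probability, so $Y^*$ has an almost everywhere positive density. The map from $Y^*$ to $W$ translates each coordinate by a function of the earlier ones, so the same is true of $W$ and of $d$. The conditional density of $U_T$ given $(Y,X,W)$ is at least $2g/3$, and $g$ is positive almost everywhere because it is real analytic. So $U$ has an almost everywhere positive density given $X$. \qed

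\section*{References}
\small
\begin{description}
\item Ahn, S. C., and P. Schmidt (1995): ``Efficient Estimation of Models for Dynamic Panel Data,'' \emph{Journal of Econometrics}, 68, 5--27.
\item Arellano, M., and S. Bond (1991): ``Some Tests of Specification for Panel Data: Monte Carlo Evidence and an Application to Employment Equations,'' \emph{Review of Economic Studies}, 58, 277--297.
\item Aristodemou, E. (2021): ``Semiparametric Identification in Panel Data Discrete Response Models,'' \emph{Journal of Econometrics}, 220, 253--271.
\item Ber, A., M. Borst, and F. Sukochev (2021): ``Full Proof of Kwapie\'n's Theorem on Representing Bounded Mean Zero Functions on $[0,1]$,'' \emph{Studia Mathematica}, 259.
\item Bonhomme, S., K. Dano, and B. S. Graham (2025): ``Moment Restrictions for Nonlinear Panel Data Models with Feedback,'' arXiv:2506.12569.
\item Botosaru, I., I. Loh, and C. Muris (2026): ``An Adversarial Approach for Models with a Linear-in-Measures Representation: Identification, Computation, and Inference,'' arXiv:2609.32076.
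\item Chamberlain, G. (1992): ``Comment: Sequential Moment Restrictions in Panel Data,'' \emph{Journal of Business and Economic Statistics}, 10, 20--26.
\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013): ``Average and Quantile Effects in Nonseparable Panel Models,'' \emph{Econometrica}, 81, 535--580.
\item Chesher, A., A. M. Rosen, and Y. Zhang (2026): ``The Projection Solution to the Incidental Parameter Problem,'' arXiv:2607.10043.
\item Goncharov, V. L. (1930): ``Recherches sur les d\'eriv\'ees successives des fonctions analytiques,'' \emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 47, 1--78.
\item G{\o}rgens, T., C. Han, and S. Xue (2019): ``Moment Restrictions and Identification in Linear Dynamic Panel Data Models,'' \emph{Annals of Economics and Statistics}, 134.
\item Khan, S., and E. Tamer (2026a): ``Stationary Errors and Quantile Regression in Short Panels,'' arXiv:2608.08750.
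\item Khan, S., and E. Tamer (2026b): ``Identification in Linear Quantile Panel Models,'' arXiv:2609.10925.
\item Kung, J. P. S., and C. Yan (2003): ``Gon\v{c}arov Polynomials and Parking Functions,'' \emph{Journal of Combinatorial Theory, Series A}, 102, 16--37.
\item Kwapie\'n, S. (1984): ``Linear Functionals Invariant under Measure Preserving Transformations,'' \emph{Mathematische Nachrichten}, 119, 175--179.
\item Liu, Y. P., A. Sah, and M. Sawhney (2022): ``A Gaussian Fixed Point Random Walk,'' \emph{Innovations in Theoretical Computer Science}.
\item Maccheroni, F., M. Marinacci, R. Wang, and Q. Wu (2025): ``Risk Aversion and Insurance Propensity,'' arXiv:2310.09173.
\item Manski, C. F. (1987): ``Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data,'' \emph{Econometrica}, 55, 357--362.
\item Manski, C. F. (1988): ``Identification of Binary Response Models,'' \emph{Journal of the American Statistical Association}, 83, 729--738.
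\item Pomatto, L., P. Strack, and O. Tamuz (2020): ``Stochastic Dominance under Independent Noise,'' \emph{Journal of Political Economy}, 128, 1877--1900.
\item Rosen, A. M. (2012): ``Set Identification via Quantile Restrictions in Short Panels,'' \emph{Journal of Econometrics}, 166, 127--137.
\item Ruzsa, I. Z., and G. J. Sz\'ekely (1983): ``Convolution Quotients of Nonnegative Functions,'' \emph{Monatshefte f\"ur Mathematik}, 95, 235--239.
\item Stanley, R. P., and J. Pitman (2002): ``A Polytope Related to Empirical Distributions, Plane Trees, Parking Functions, and the Associahedron,'' \emph{Discrete and Computational Geometry}, 27, 603--634.
\end{description}

\end{document}
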